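\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Solution Sets of Low Rank Matrix Completion and Corner Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the sampled entries of a matrix form a staircase, the ranks of the corner submatrices decide whether the low rank completion is unique. We ask what these ranks say about the set of all completions when uniqueness fails. For every chordal bipartite pattern, every target rank and arbitrary data, we show that the irreducible components of this set correspond to the integer solutions of a linear complementarity system built from the corner ranks. We give the dimension of each component, and we prove that the components are rational and that their union is connected. Over a field with $q$ elements, the number of completions is an explicit polynomial in $q$ which depends on the data only through the corner ranks. For every other pattern, these ranks fail to determine the number of components.
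\end{abstract}

{\bf Keywords:} Low-rank matrix completion, chordal bipartite graph, irreducible component, finite field

{\bf AMS subject classifications:} 15A83, 14M12, 05C50, 05A30

\section{Introduction}

A partially sampled matrix often has more than one completion of the target rank. One then wants to know how many families of completions there are and how many free parameters each family has. These questions are delicate for data which are not generic, since rank deficient blocks in the sample can split the solutions into families of different dimensions.

Wang~\cite{wang} showed that for a staircase of sampled blocks, a rank $r$ completion is unique exactly when all the corners, where consecutive blocks overlap, have rank $r$. Otherwise there are infinitely many completions. This test only records whether each corner rank equals $r$. In this paper we ask whether the actual values of the ranks of the blocks and corners describe the infinitely many completions, and for which patterns they do.

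\subsection{Model and the set of solutions}

Let $\F$ be a field and write $[n]=\{1,\dots,n\}$. A \emph{pattern} is a set $E\subseteq[m]\times[n]$, viewed as the edge set of a bipartite graph $G$ on the rows and columns. The graph is \emph{chordal bipartite} if it has no chordless cycle of length six or more. Staircases, block triangular patterns, banded patterns and trees of blocks are all of this kind.

Given data $z\in\F^E$, a \emph{completion} is an $m\times n$ matrix which agrees with $z$ on $E$. For $r\ge1$ put
\[
\cC_r=\{\text{completions of rank } r\},\qquad \cC_{\le r}=\{\text{completions of rank at most } r\}.
\]
We regard these as varieties over the algebraic closure $\overline\F$, with the Zariski topology.

If $z$ was sampled from a matrix of rank $r$, then $\cC_r$ is dense in $\cC_{\le r}$, so their components correspond. Indeed, suppose a component of $\cC_{\le r}$ misses $\cC_r$. Changing one entry raises the rank by at most one, so by maximality the component is invariant under changing any missing entry. It therefore contains every completion, a contradiction.

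\subsection{Non-unique recovery and related work}

The completions of \emph{minimal} rank of a block triangular pattern were described by Kaashoek and Woerdeman~\cite{kw,w89}; see also~\cite{egc}. Woerdeman~\cite{w93} found the minimal rank for banded patterns, and Bostian and Woerdeman~\cite{bw} studied uniqueness for block tridiagonal ones. Cohen, Johnson, Rodman and Woerdeman~\cite{cjrw} conjectured a minimal rank formula for chordal bipartite patterns. Bernstein, Blekherman and Sinn~\cite{bbs} found the minimal rank for these patterns when no sampled minor vanishes.

The closest results on components and on counting concern the data $z=0$. The factorizations of completions then form the variety of a Lov\'asz--Saks--Schrijver ideal~\cite{cw}. Its components are known for complete bipartite graphs~\cite{ds}, for $r=2$~\cite{hmmw}, and for forests~\cite{liwski}. Lewis and Morales~\cite[Corollary 4.2]{lm}, building on~\cite{haglund,klm}, proved that for $z=0$ the number of rank $r$ completions over $\F_q$ is a polynomial in $q$ if $E$ has the ``NE property''. Up to reordering rows and columns, this property means that $G$ is chordal bipartite.

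We treat all chordal bipartite patterns, all data and all ranks. Our main result, Theorem~\ref{thm:main}, lists the components and their dimensions. Theorem~\ref{thm:conn} proves connectedness and Theorem~\ref{thm:count} gives the count. To our knowledge the list of components is new even for $z=0$.

Several tools are borrowed. Elimination along an ordering of the NE type is used in~\cite{haglund,klm}. Towers of Grassmann bundles for such patterns appear in Magyar's work on configuration varieties~\cite{magyar}. Moving one side of a separating set is a standard device of rigidity theory, which was brought to matrix completion in~\cite{sc}.

\section{The solution set by biclique intersection}

Until Section~\ref{sec:neg} the graph $G$ is chordal bipartite. We start from a classical characterization.

\begin{lemma}[\cite{af,hks}]
A bipartite graph is chordal bipartite if and only if its rows and columns can be ordered so that, for all $i<i'$ and $j<j'$,
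\begin{equation}\label{eq:gamma}
(i,j),\ (i,j'),\ (i',j)\in E\ \Longrightarrow\ (i',j')\in E.
\end{equation}
\end{lemma}

We fix such an ordering. Condition \eqref{eq:gamma} is symmetric in rows and columns, so each lemma below also has a transposed form.

\subsection{Bicliques and corner ranks}

A \emph{biclique} is a pair $c=(S_c,T_c)$ with $S_c\times T_c\subseteq E$; one side may be empty. Let $\cL$ consist of the maximal bicliques together with $\hat0=([m],\emptyset)$ and $\hat1=(\emptyset,[n])$. Write $a\le b$ if $S_a\supseteq S_b$ and $T_a\subseteq T_b$. Then $\cL$ is a lattice, with $T_{a\wedge b}=T_a\cap T_b$ and $S_{a\vee b}=S_a\cap S_b$. Moreover $S_b\subsetneq S_a$ implies $b>a$.

Let $N_i$ be the set of columns sampled in row $i$, and let $\mu(i)$ be the maximal biclique with column set $N_i$. Then $i\in S_c$ if and only if $c\le\mu(i)$.

The \emph{corner ranks} of $z$ are the numbers
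\[
\rho_{ab}=\rank z[S_b,T_a]\qquad(a\le b),
\]
where an empty matrix has rank $0$. They are the ranks of the intersections of two maximal bicliques, possibly equal.

By \eqref{eq:gamma}, the sets $N_i\cap\{j,\dots,n\}$ with $j\in N_i$ form a chain. Each nonempty $T_c$ is either $[n]$ or an intersection of sets $N_i$. Hence
\begin{equation}\label{eq:nest}
j\in T_a\cap T_b\ \Longrightarrow\ T_a\cap\{j,\dots,n\}\subseteq T_b\ \text{ or }\ T_b\cap\{j,\dots,n\}\subseteq T_a.
\end{equation}

Let $V_c$ be the space of vectors of length $n$ supported on $T_c$. The \emph{leading index} of a nonzero vector is the position of its first nonzero coordinate. Let $I\subseteq\cL$ be closed downwards. A family of subspaces $K_a\subseteq V_a$, $a\in I$, is \emph{compatible} if $K_b\cap V_a=K_a$ whenever $a\le b$.

\begin{lemma}\label{lem:basis}
Let $(K_a)_{a\in I}$ be compatible and let $\Sigma=\sum_{a\in I}K_a$.
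\begin{enumerate}
\item[(i)] There is a basis of $\Sigma$ whose vectors have distinct leading indices and carry labels in $I$, such that each $K_a$ is spanned by the vectors with label $\le a$.
\item[(ii)] $\Sigma\cap V_a=K_a$ for all $a\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $a,b\in I$ we have $K_b\cap V_a=K_b\cap V_{a\wedge b}=K_{a\wedge b}\subseteq K_a$.

(i) Suppose $K_a$ and $K_b$ each contain a vector with leading index $j$. By \eqref{eq:nest} one of the two vectors lies in $V_a\cap V_b$, and hence in $K_{a\wedge b}$. So for each leading index $j$ that occurs, there is a least element $a(j)$ such that $K_{a(j)}$ contains a vector $v_j$ with leading index $j$. Give $v_j$ the label $a(j)$. The leading indices occurring in $K_a$ are exactly those with $a(j)\le a$, so the corresponding $v_j$ form a basis of $K_a$.

(ii) We use descending induction on the leading index $j$ of a nonzero $v\in\Sigma\cap V_a$, for all $a$ at once. Scale $v$ so that $v-v_j$ is zero or has a later leading index, and put $b=a(j)$. By \eqref{eq:nest}, either $v_j\in V_a$ or $v\in V_b$. In the first case $v_j\in K_a$, and $v-v_j\in K_a$ by induction. In the second case $v-v_j\in K_b$ by induction, so $v\in K_b\cap V_a\subseteq K_a$.
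\end{proof}

\subsection{Prescribed column ranks}

It is convenient to work with the variety of factorizations
\[
\cF=\{(P,Q)\in\overline\F^{\,m\times r}\times\overline\F^{\,r\times n}: PQ\text{ is a completion}\}.
\]
Write $\mathbf p_i$ for the rows of $P$ and $\mathbf q_j$ for the columns of $Q$. Let $P_c$ be the submatrix of $P$ with rows $S_c$, and $Q_c$ the submatrix of $Q$ with columns $T_c$. The \emph{column ranks} and \emph{row ranks} of a point of $\cF$ are $\alpha_c=\rank Q_c$ and $\beta_c=\rank P_c$.

For arbitrary functions $\alpha,\beta:\cL\to\mathbb Z$, define $\kappa$, $\lambda$ and $\delta$ by
\begin{equation}\label{eq:kld}
\sum_{a\le c}\kappa_a=|T_c|-\alpha_c,\qquad
\sum_{b\ge c}\lambda_b=|S_c|-\beta_c,\qquad
\delta_c=r+\rho_{cc}-\alpha_c-\beta_c.
\end{equation}
Call $\alpha$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\alpha_{\hat0}=0,\qquad \kappa\ge0,\qquad \alpha_a-\rho_{ac}\le\alpha_c-\rho_{cc}\quad\text{for all }a\le c.
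\end{equation}

At a point of $\cF$, Lemma~\ref{lem:basis} applies to the spaces $\ker Q\cap V_c$, and $\kappa_c$ is the number of basis vectors with label $c$. Thus $\kappa_c$ counts the relations among the columns which first appear at $c$. Likewise $\lambda_c$ counts relations among the rows. So $\kappa,\lambda\ge0$, and $\delta\ge0$ by Sylvester's rank inequality. Also
\begin{equation}\label{eq:meaning}
\alpha_a-\rho_{ac}=\dim\big(\Range(Q_a)\cap\ker P_c\big)\qquad(a\le c).
\end{equation}
The column ranks of a point of $\cF$ are therefore admissible. We now prove the converse.

Let $\cF_\alpha\subseteq\cF$ be the set of points with column ranks $\alpha$. Let $H_c\subseteq V_c$ be the kernel of $z[S_c,T_c]$, so that $H_a\subseteq H_c$ for $a\le c$. Let $\cK_\alpha$ be the variety of compatible families $(K_c)_{c\in\cL}$ with $K_c\subseteq H_c$ and $\dim K_c=|T_c|-\alpha_c$.

\begin{proposition}\label{prop:strata}
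Let $\alpha$ be admissible. Then $\cK_\alpha$ is nonempty, irreducible and rational over $\F$, of dimension $\sum_c\kappa_c(\alpha_c-\rho_{cc})$. If $\alpha_{\hat1}\le r$, then $\cF_\alpha$ is nonempty and irreducible.
\end{proposition}

\begin{proof}
We choose the spaces $K_c$ along a linear extension of $\cL$, starting from $K_{\hat0}=0$. At step $c$ put $\Sigma=\sum_{a<c}K_a\subseteq H_c$. By Lemma~\ref{lem:basis}, $\dim\Sigma=\sum_{a<c}\kappa_a$ and $\Sigma\cap V_a=K_a$ for $a<c$. Hence
\[
\dim H_c/\Sigma=\kappa_c+(\alpha_c-\rho_{cc}),
\]
and $K_c/\Sigma$ must be a subspace of dimension $\kappa_c$. The condition $K_c\cap V_a=K_a$ says that $K_c/\Sigma$ meets the image of $H_c\cap V_a$ only in zero. This image has dimension
\[
(|T_a|-\rho_{ac})-(|T_a|-\alpha_a)=\alpha_a-\rho_{ac}\le\alpha_c-\rho_{cc}.
\]
So, whatever the earlier choices were, the allowed $K_c$ form a nonempty open subset of a Grassmannian of dimension $\kappa_c(\alpha_c-\rho_{cc})$. Since $\dim\Sigma$ is constant, the spaces $H_c/\Sigma$ form a vector bundle over the variety of earlier choices. Thus $\cK_\alpha$ is a tower of dense open subsets of Grassmann bundles defined over $\F$. This proves the first claim.

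Given $Q$, put $K_c=\ker Q\cap V_c$. The linear system $\mathbf p_iQ_{\mu(i)}=z[i,N_i]$ is solvable exactly when $z[i,N_i]$ annihilates $K_{\mu(i)}$. So $Q$ extends to a point of $\cF$ if $K_c\subseteq H_c$ for all $c$, and this condition is clearly necessary. A point of $\cF_\alpha$ is therefore obtained by choosing a point of $\cK_\alpha$, then an injective map $\overline\F^{\,n}/K_{\hat1}\to\overline\F^{\,r}$, and then each $\mathbf p_i$ in an affine space of dimension $r-\alpha_{\mu(i)}$. The second step gives a dense open subset of a vector bundle, and the third gives an affine bundle.
\end{proof}

Locally, only some of the column ranks need to be checked.

\begin{lemma}\label{lem:open}
Let $\alpha$ be admissible, and let $W_\alpha\subseteq\cF$ be the set where $\rank Q_a=\alpha_a$ for all $a$ with $\kappa_a>0$. Then $\cF_\alpha$ is open in $W_\alpha$.
\end{lemma}

\begin{proof}
On $W_\alpha$ the spaces $\ker Q\cap V_a$ with $\kappa_a>0$ form vector bundles. For fixed $c$, the dimension of the sum of those with $a\le c$ is lower semicontinuous. It is at most $\dim(\ker Q\cap V_c)$, which is upper semicontinuous. By Lemma~\ref{lem:basis} the two dimensions agree at each point of $\cF_\alpha$, so both are constant near that point.
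\end{proof}

\subsection{Row ranks and the components}

The sets $\cF_\alpha$ partition $\cF$ into irreducible pieces. We must decide which of them lie in the closures of others. The next lemma breaks a relation among the rows while keeping control of the column ranks.

\begin{lemma}\label{lem:deform}
Suppose $\lambda_c>0$ and $\delta_c>0$ at a point $(P,Q)\in\cF$. Then there is a rational curve $(P(s),Q(s))$ in $\cF$, equal to $(P,Q)$ at $s=0$, such that
\begin{enumerate}
\item[(i)] $\rank P_c(s)=\beta_c+1$ for $s\ne0$;
\item[(ii)] $\rank Q_d(s)=\alpha_d$ for every $d$ which does not satisfy $d>c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The left kernel of $Q_c$ has dimension $r-\alpha_c$, and it meets the row space of $P_c$ in dimension $\beta_c-\rho_{cc}$. Since $\delta_c>0$, there is a row vector $y$ with $yQ_c=0$ which is not in the row space of $P_c$.

Since $\lambda_c>0$, the transpose of Lemma~\ref{lem:basis} gives a row vector $\ell$ supported on $S_c$, with $\ell P=0$ and leading index $i$, such that for $b>c$ no relation supported on $S_b$ has leading index $i$. Our curve will change each row of $P$ by a multiple of $y$. It will replace $\mathbf p_i$ by $\mathbf p_i+sy$ and leave the later rows of $S_c$ unchanged. Then $\ell P(s)=s\ell_iy$, so for $s\neq0$ the row space of $P_c(s)$ is spanned by $y$ and the rows of $P_c$. This gives (i).

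If $N_i=T_c$, it suffices to change $\mathbf p_i$ alone. Otherwise let $j$ be the last column of $N_i\setminus T_c$, and put
\[
S^*=\{i'\in S_c: i'>i,\ (i',j)\in E\}.
\]
By \eqref{eq:gamma}, $S^*$ contains every row of $S_c$ after $i$ which shares with $i$ a column outside $T_c$. The biclique $(S^*\cup\{i\},T_c\cup\{j\})$ lies in a maximal biclique $b>c$. By the choice of $i$, the row $\mathbf p_i$ is not in the span of the rows indexed by $S^*$. Choose a column vector $x$ with $\mathbf p_ix=1$ and $\mathbf p_{i'}x=0$ for all $i'\in S^*$.

Delete the rows $S^*$ and the columns $T_c$ from $G$, and let $D$ be the connected component of $i$ in the remaining graph. We claim that $D$ contains no row $i'>i$ of $S_c$. Otherwise take a shortest path in $D$ from $i$ to $i'$; it has no chord in $G$. Each column of $T_c$ is adjacent to both ends. It is then adjacent to every row of the path, or it would lie on a chordless cycle of length at least six. So all rows of the path lie in $S_c$. The second row is not in $S^*$, so it precedes $i$. The earliest row $h$ of the path is therefore interior. Let $j_1<j_2$ be its neighbours on the path, and let $h'>h$ be the other neighbour of $j_1$. By \eqref{eq:gamma}, $(h',j_2)$ is a chord. This contradiction proves the claim.

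Let $g=I+sxy$, which is invertible when $1+syx\ne0$. Replace $\mathbf p_h$ by $\mathbf p_hg$ for the rows $h$ in $D$, and $\mathbf q_t$ by $g^{-1}\mathbf q_t$ for the columns $t$ in $D$. An edge with exactly one end in $D$ has its other end in $S^*$ or $T_c$, and the vectors there are fixed by $g$. So all sampled entries are preserved. By the claim, the rows of $P$ change as required.

Finally, suppose $d>c$ fails. Since $S^*\subsetneq S_c$, there is a row in $S_d\setminus S^*$. It is adjacent to all columns of $T_d\setminus T_c$, so these columns lie all inside $D$ or all outside $D$. The columns of $Q_c$ are fixed by $g$. Hence $Q_d(s)$ equals $g^{-1}Q_d$ or $Q_d$, which gives (ii).
\end{proof}

Call a pair of functions $\alpha,\beta:\cL\to\mathbb Z$ \emph{complementary} if $\alpha$ is admissible, $\beta_{\hat1}=0$, and
\begin{equation}\label{eq:lcp}
\lambda_c\ge0,\qquad\delta_c\ge0,\qquad\kappa_c\delta_c=\lambda_c\delta_c=0\qquad\text{for all }c\in\cL.
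\end{equation}
The equations say that Sylvester's inequality is tight wherever a new relation appears. The data enter \eqref{eq:kld}, \eqref{eq:adm} and \eqref{eq:lcp} only through the corner ranks.

\begin{proposition}\label{prop:comp}
The map $(\alpha,\beta)\mapsto\overline{\cF_\alpha}$ is a bijection from the complementary pairs to the irreducible components of $\cF$. A general point of this component has row ranks $\beta$.
\end{proposition}

\begin{proof}
Let $Y$ be a component. Take a point of $Y$ which lies on no other component and at which all column ranks $\alpha_c$ and row ranks $\beta_c$ attain their maxima over $Y$. Every irreducible curve in $\cF$ through this point stays in $Y$. Lemma~\ref{lem:deform}(i) and its transpose then give $\lambda_c\delta_c=\kappa_c\delta_c=0$, so $(\alpha,\beta)$ is complementary. The irreducible set $\cF_\alpha$ contains a dense subset of $Y$, so $Y=\overline{\cF_\alpha}$.

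Conversely, let $(\alpha,\beta)$ be complementary. Since $\delta_{\hat1}=r-\alpha_{\hat1}\ge0$, the set $\cF_\alpha$ is nonempty and irreducible. Take a point $(P,Q)$ in it at which all row ranks attain their maxima over $\cF_\alpha$. Denote these ranks by $\beta'$, with associated functions $\lambda'$ and $\delta'$. By semicontinuity of rank and Sylvester's inequality,
\begin{equation}\label{eq:frozen}
\delta'_d=0\ \Longrightarrow\ \rank Q_d\text{ is constant on a neighbourhood of }(P,Q)\text{ in }\cF.
\end{equation}

We first show that $\beta'=\beta$. If not, let $c$ be maximal with $\beta'_c\ne\beta_c$. Then $\lambda'_d=\lambda_d$ and $\delta'_d=\delta_d$ for $d>c$, and
\[
\lambda'_c-\lambda_c=\delta'_c-\delta_c=\beta_c-\beta'_c\ne0.
\]
One of $\lambda_c,\delta_c$ is zero, while $\lambda'_c,\delta'_c\ge0$. So this difference is positive, and $\lambda'_c,\delta'_c>0$. Consider the curve of Lemma~\ref{lem:deform}, and let $\kappa_d>0$. If $d>c$, then $\delta'_d=\delta_d=0$ and \eqref{eq:frozen} applies. For other $d$, Lemma~\ref{lem:deform}(ii) applies. So the curve lies in $W_\alpha$ for all $s$ in a cofinite set containing $0$. By Lemma~\ref{lem:open} it lies in $\cF_\alpha$ for all but finitely many $s$. But $\rank P_c(s)>\beta'_c$ for $s\neq0$, which contradicts the choice of $(P,Q)$.

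Thus $\beta'=\beta$, and in particular $\alpha$ determines $\beta$. Now $\delta'_d=0$ whenever $\kappa_d>0$. By \eqref{eq:frozen} and Lemma~\ref{lem:open}, $\cF_\alpha$ contains a neighbourhood of $(P,Q)$ in $\cF$, so its closure is a component. This component determines $\alpha$ as its general column ranks.
\end{proof}

For $z=0$ all corner ranks vanish, and Proposition~\ref{prop:comp} lists the components of the Lov\'asz--Saks--Schrijver variety of any chordal bipartite graph. We can now return to completions and prove the main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be chordal bipartite and let $z\in\F^E$ be arbitrary. The irreducible components of $\cC_r$ are in bijection with the complementary pairs $(\alpha,\beta)$ satisfying $\alpha_{\hat1}=\beta_{\hat0}=r$. The component of $(\alpha,\beta)$ is the closure in $\cC_r$ of
\begin{equation}\label{eq:stratum}
\{X\in\cC_r:\ \rank X[\,[m],T_c\,]=\alpha_c\text{ for all }c\in\cL\}.
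\end{equation}
It is rational over $\F$, and its dimension is
\begin{equation}\label{eq:dim}
r(m+n-r)-|E|+\sum_{a\le b}\kappa_a\lambda_b.
\end{equation}
\end{theorem}

\begin{proof}
The open subset of $\cF$ on which $P$ and $Q$ have rank $r$ is a locally trivial bundle over $\cC_r$ with irreducible fibre $GL_r$. So the components of $\cC_r$ correspond to the components of $\cF$ which meet this subset. By Proposition~\ref{prop:comp} these are the ones with $\alpha_{\hat1}=\beta_{\hat0}=r$. When $P$ has rank $r$, the matrices $PQ$ and $Q$ have the same kernel, which gives \eqref{eq:stratum}.

Over a point of $\cK_\alpha$, the completions which vanish on $K_{\hat1}$ form an affine space of dimension $\sum_i(r-\alpha_{\mu(i)})$. The set \eqref{eq:stratum} is the nonempty open subset of this affine bundle where the rank is $r$. By Proposition~\ref{prop:strata} it is rational over $\F$, of dimension
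\[
\sum_a\kappa_a(\alpha_a-\rho_{aa})+\sum_i(r-\alpha_{\mu(i)}).
\]
Since $\alpha_{\mu(i)}=|N_i|-\sum_{a\le\mu(i)}\kappa_a$, the second sum equals $mr-|E|+\sum_a\kappa_a|S_a|$. Substituting $|S_a|=\beta_a+\sum_{b\ge a}\lambda_b$, the dimension becomes
\[
mr-|E|+\sum_a\kappa_a(r-\delta_a)+\sum_{a\le b}\kappa_a\lambda_b.
\]
Now use $\kappa_a\delta_a=0$ and $\sum_a\kappa_a=n-r$.
\end{proof}

For real data, rationality implies that the real points are Zariski dense in every component. So the theorem also gives the irreducible components of the real solution set and their dimensions.

As an example, consider the staircase of three bicliques with $r\times r$ blocks
\[
\begin{bmatrix}?&I_r\\0&0\\0&?\end{bmatrix}.
\]
Let $a$ and $b$ be the sampled parts of the first and second block columns, and let $c$ be the middle block row. Then $\hat0<a,b<c<\hat1$. The pairs in Theorem~\ref{thm:main} are
\[
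(\alpha_a,\alpha_b,\alpha_c)=(k,r,r),\qquad(\beta_a,\beta_b,\beta_c)=(r-k,r,0),\qquad0\le k\le r.
\]
Here $(\kappa_a,\kappa_b,\kappa_c)=(r-k,0,k)$ and $(\lambda_a,\lambda_b,\lambda_c)=(k,0,r)$. So there are $r+1$ components, of dimensions $r^2+k(r-k)$. This agrees with the Schur complement of $I_r$, which shows that the rank is $r$ exactly when the lower missing block times the upper one is zero.

Such splitting requires a rank deficient corner.

\begin{cor}
Let $r\le\min(m,n)$ and suppose $\rho_{ab}=\min(|S_b|,|T_a|,r)$ for all $a\le b$. Then $\cC_r$ is nonempty and irreducible.
\end{cor}

\begin{proof}
Data sampled from a general rank $r$ matrix over $\overline\F$ have these corner ranks. By Theorem~\ref{thm:main} it suffices to treat such data. The rank $r$ matrices form an irreducible variety, in which those with column ranks $\alpha_c=\min(|T_c|,r)$ form a dense open set. By the theorem on dimensions of fibres, this set meets every component of a general fibre of the sampling map. So all components have the same $\alpha$, and there is only one.
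\end{proof}

\section{Connectedness and the number of completions}

\subsection{Joining the components}

Define $\alpha^0$ recursively by $\alpha^0_{\hat0}=0$ and $\alpha^0_c=\max_{a<c}(\alpha^0_a+\rho_{cc}-\rho_{ac})$.

\begin{theorem}\label{thm:conn}
Every point of $\cF$ is joined to a point of $\cF_{\alpha^0}$ by a finite chain of lines contained in $\cF$. Consequently $\cC_{\le r}$ is connected whenever it is nonempty.
\end{theorem}

\begin{proof}
Let $(P,Q)$ have column ranks $\alpha\ne\alpha^0$, and put $K_d=\ker Q\cap V_d$. Since $\alpha$ is admissible and violates the recursion, there is $c\ne\hat0$ with $\alpha_a-\rho_{ac}<\alpha_c-\rho_{cc}$ for all $a<c$. A vector space over $\overline\F$ is not a finite union of proper subspaces. So by \eqref{eq:meaning} there is $v\in V_c$ such that $x=Qv$ satisfies $P_cx=0$ and $x\notin\Range(Q_a)$ for all $a<c$. In particular $x\ne0$.

The spaces $K_d^+=\{u\in V_d:Qu\in\operatorname{span}(x)\}$ form a compatible family, and $K_a^+=K_a$ for $a<c$. Put $\Theta=\sum_{d\not\ge c}K_d^+$. By Lemma~\ref{lem:basis}(i),
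\[
\Theta\cap K_c^+=\sum_{a<c}K_a^+\subseteq K_c.
\]
Since $v\in K_c^+\setminus K_c$, it follows that $v\notin\Theta+K_c$. Choose a row vector $w$ which annihilates $\Theta+K_c$ and has $wv=1$. For $d\not\ge c$ it annihilates $K_d^+$, so on $V_d$ it equals $y_dQ$ for some row vector $y_d$ with $y_dx=0$. Define
\[
Q(s)=Q-sxw,\qquad
\mathbf p_i(s)=\begin{cases}\mathbf p_i,&i\in S_c,\\ \mathbf p_i(I+sxy_{\mu(i)}),&i\notin S_c.\end{cases}
\]
For $d\not\ge c$ we have $Q_d(s)=(I-sxy_d)Q_d$, and $I-sxy_d$ has inverse $I+sxy_d$. Together with $P_cx=0$, this shows that the line lies in $\cF$ and that $\rank Q_d(s)=\alpha_d$ for $d\not\ge c$. The matrix $Q(1)$ annihilates both $K_c$ and $v$, so $\rank Q_c(1)<\alpha_c$.

Thus the column ranks decrease lexicographically along a fixed linear extension of $\cL$. After finitely many steps we reach $\cF_{\alpha^0}$, which is irreducible by Proposition~\ref{prop:strata}. Hence $\cF$ is connected, and so is its image $\cC_{\le r}$.
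\end{proof}

Connectedness and rationality explain the alternative found in~\cite{wang}: a solvable real problem has one solution or infinitely many. The real solutions need not be connected in the Euclidean topology, as the rank one completions of a $2\times2$ matrix with unit diagonal show. The proof also shows that the least feasible rank is $\alpha^0_{\hat1}$. This is a maximum over chains in $\cL$ of the triangular formula in~\cite{w89}, as conjectured in~\cite{cjrw}.

\subsection{Counting over finite fields}

Let $\F=\F_q$. Fix an admissible $\alpha$ and an element $c\ne\hat0$. List the maximal elements of $\{a:a<c\}$ as $a_1,\dots,a_t$, so that for each $k\ge2$ there is $l<k$ with
\begin{equation}\label{eq:rip}
T_{a_k}\cap(T_{a_1}\cup\dots\cup T_{a_{k-1}})\subseteq T_{a_l}.
\end{equation}
Such an order exists. Indeed, given two or more elements, take the least $j\le n+1$ such that $T_a\cap\{j,\dots,n\}\subseteq T_{a'}$ for two distinct ones $a,a'$. By \eqref{eq:nest} no earlier column belongs to two of the sets. So $a$ can be placed last, and we repeat with the others.

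Put $e_1=\hat0$ and $e_k=a_k\wedge a_l$. For $a\le c$ write $u(a)=|T_a|-\rho_{ac}$ and $h(a)=\alpha_a-\rho_{ac}$. Define
\[
\chi_c(x)=x^{f}\prod_{k=1}^t\ \prod_{\nu=h(e_k)}^{h(a_k)-1}(x-q^\nu),
\qquad f=u(c)-\sum_{k=1}^t\big(u(a_k)-u(e_k)\big).
\]
Expand $\chi_c$ in the monic polynomials $(x)_s=(x-1)(x-q)\cdots(x-q^{s-1})$, and let $g_c(\alpha)\in\mathbb Z[q]$ be the coefficient of $(x)_{\alpha_c-\rho_{cc}}$. Expansions of this kind are familiar from $q$-rook theory~\cite{haglund,lm}.

\begin{theorem}\label{thm:count}
For $r\le n$, the number of completions of rank $r$ with entries in $\F_q$ is
\[
\sum_{k=0}^r(-1)^{r-k}q^{\binom{r-k}{2}}\binom{n-k}{r-k}_q M_k,
\qquad
M_k=\sum_{\substack{\alpha\ \mathrm{admissible}\\ \alpha_{\hat1}=k}}q^{\sum_i(k-\alpha_{\mu(i)})}\prod_{c\ne\hat0}g_c(\alpha).
\]
This is a polynomial in $q$ with integer coefficients, determined by $r$, the pattern and the corner ranks.
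\end{theorem}

\begin{proof}
We first count the choices of $K_c$ over $\F_q$ in the proof of Proposition~\ref{prop:strata}. For $a<c$ put $U_a=H_c\cap V_a$. Then $\dim U_a=u(a)$ and $\dim U_a/K_a=h(a)$. By \eqref{eq:rip},
\[
U_{a_k}\cap(U_{a_1}+\dots+U_{a_{k-1}})=U_{e_k},
\]
so $f$ is the codimension of $\sum_kU_{a_k}$ in $H_c$.

Consider the linear maps $\varphi:H_c\to\F_q^N$ with $\ker\varphi\cap U_{a_k}=K_{a_k}$ for all $k$. We define $\varphi$ on $U_{a_1},\dots,U_{a_t}$ in turn. At step $k$ we must extend an injective map on $U_{e_k}/K_{e_k}$ to an injective map on the larger space $U_{a_k}/K_{a_k}$. This can be done in $\prod_{\nu=h(e_k)}^{h(a_k)-1}(q^N-q^\nu)$ ways. There are then $q^{Nf}$ extensions to $H_c$. So the number of maps is $\chi_c(q^N)$.

On the other hand, a given subspace of codimension $s$ is the kernel of exactly $(q^N)_s$ maps. Since this holds for all $N$, the coefficient of $(x)_s$ in $\chi_c$ counts the subspaces of codimension $s$ in $H_c$ which meet each $V_a$, $a<c$, in $K_a$. The space $K_c$ must have codimension $\alpha_c-\rho_{cc}$. It therefore has $g_c(\alpha)$ choices, whatever the earlier choices were, and $\cK_\alpha$ has $\prod_{c\neq\hat0}g_c(\alpha)$ points over $\F_q$.

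Now count the pairs $(K,X)$ in which $X$ is a completion and $K\subseteq\ker X$ has codimension $k$ in $\F_q^n$. The family $(K\cap V_c)$ lies in $\cK_\alpha$ for exactly one admissible $\alpha$ with $\alpha_{\hat1}=k$. Each point of this $\cK_\alpha$ admits $q^{\sum_i(k-\alpha_{\mu(i)})}$ matrices $X$. So there are $M_k$ pairs. M\"obius inversion in the lattice of subspaces of $\F_q^n$ gives the number of completions whose kernel has codimension exactly $r$, which is the stated sum.
\end{proof}

In the staircase example with $r=1$, the choices $\alpha_a=0$ and $\alpha_a=1$ contribute $q$ and $q-1$. The total $2q-1$ is the number of points on two crossing lines.

\section{Corner ranks are not enough for other patterns}\label{sec:neg}

Corner ranks make sense for any pattern, so one may ask whether chordality is needed. It is, because of the rank one obstruction on a cycle, which goes back to~\cite{cjrw}.

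\begin{theorem}
Let $\F$ have at least three elements and let $G$ be any bipartite graph. The following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is chordal bipartite.
\item[(ii)] For every $r$, the number of irreducible components of $\cC_r$ and their dimensions depend on $z\in\F^E$ only through the corner ranks.
\end{enumerate}
If $\F$ is finite, they are also equivalent to:
\begin{enumerate}
\item[(iii)] For every $r$, the number of rank $r$ completions over $\F$ depends on $z$ only through the corner ranks.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:count} show that (i) implies (ii) and (iii). Suppose $G$ has a chordless cycle of length at least six. Let $z$ be $1$ on its edges and $0$ on all other edges. Let $z'$ be obtained by replacing one of the entries $1$ by some $t\ne0,1$. A biclique meets the cycle in a star, so $z$ and $z'$ have the same rank on every fully sampled submatrix.

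The outer product of the indicator vectors of the rows and columns of the cycle is a rank one completion of $z$. In a rank one matrix, the products of the entries along the two perfect matchings of the cycle are equal. So $z'$ has no rank one completion, and (ii) and (iii) fail.
\end{proof}

Connectedness and rationality can fail as well. A general real $4\times4$ matrix with its diagonal removed has a finite number, greater than one, of complex completions of rank two, and possibly none of them is real~\cite[Example 3.1]{bbs}.

\section{Conclusion}

For chordal bipartite patterns, and only for these, the corner ranks determine the number and dimensions of the components of the solution set, as well as its size over finite fields. No genericity is needed, and the target rank need not be minimal. We leave open whether the largest of the dimensions \eqref{eq:dim} can be found in polynomial time, and whether the minors of order $r+1$ of the partial matrix always generate a radical ideal for these patterns.

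\end{document}
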